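# Buying Corrupted Data in Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who cannot obtain clean data may still be offered many kinds of corrupted data, each at its own price. Van Rooyen and Williamson gave rules for dividing a budget among such offers before any data is seen. We determine how much the best rule of this kind can lose, and how the loss shrinks when the budget is spent over several rounds. With $K$ possible clean labels, a buyer limited to $r\le K$ rounds needs, in the worst case,
$$\Theta_K\big((\log^{(r)} n)^{K-r}\big)$$
times the budget $n$ of a fully sequential buyer, where $\log^{(r)}$ is the $r$-fold logarithm. Thus ordering in advance costs a factor $(\log n)^{K-1}$, and exactly $K$ rounds are needed to make the factor a constant. When $24r\log n\le K\le n^{o(1)}$ the factor is $n^{1/(2^r-1)+o(1)}$, so ordering in advance can square the cost. The upper bounds hold for all corruptions, prices and losses. The lower bounds hold for reconstructible corruptions of equal price.

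## 1 Introduction

Labels can be bought in many grades. They may be noisy, partial or sometimes missing, and the price varies with the grade. Van Rooyen and Williamson [1, 2], extending work on data of variable quality [3], describe each grade by a Markov kernel and ask how a budget should be divided among the kernels. Their Theorems 3 and 6 in [1] bound the risk of a mixed data set from above and below, and each bound suggests a purchasing rule.

Both rules fix the whole order in advance. So would any rule obtained by sharpening those two bounds. Yet the value of a corrupted label depends on the unknown clean distribution, and a buyer who inspects part of the data can spend the remainder more wisely. How much can this save, and how often must the buyer stop and look?

The benefit of adaptation is an old subject. Sequential design [5, 6] studies it asymptotically for a fixed set of experiments. In regular estimation problems, the usual advice is to take a pilot sample and then use a locally optimal design [4]. Without a pilot, a design may have to be spread over more and more experiments as the parameter range grows [7]. The closest results for families of kernels are the separations between interactive and noninteractive protocols in local privacy [8] and under general information constraints [9]. Those gaps are polynomial in the size of the observation space. To our knowledge the largest possible gap has not been determined. It turns out to be unbounded for two labels, and for three labels a single pilot sample does not remove it.

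We prove the following.

- A buyer with $r\le K$ rounds can imitate any sequential buyer of budget $n$ by spending $O_K((\log^{(r)}n)^{K-r})$ times as much (theorems 1 and 2).
- This factor is necessary for every $K$ and $r$ (theorems 3 and 4).
- With logarithmically many labels, the factor is $n^{1/(2^r-1)+o(1)}$ (theorem 5).
- In an example with binary label noise, the two rules of [1] have regret at least of order $n^{-3/4}$. The best advance order has regret of order $(\log n)/n$, and two rounds achieve $1/n$ (section 8.1).

Iterated logarithms also govern the number of rounds in best coin identification [10], and exponents involving $2^{-r}$ occur in batched bandits [11, 12]. Here, for fixed $K$, the hierarchy stops after $K$ rounds however large the budget is. Proofs not given in the body are in the appendix.

## 2 Markets of Corruptions

### 2.1 Learning Problems

We use the framework of [1], in which observation spaces are finite. The clean observation lies in a set $\mathcal O$ of size $K\ge2$, whose elements we call *labels*. If instances are present they count as part of $\mathcal O$.

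A *learning problem* consists of a distribution $P_\theta$ on $\mathcal O$ for each $\theta\in\Theta$, and a loss $L(\theta,a)$ for each action $a$. The *regret* of $a$ is $L(\theta,a)-\inf_{a'}L(\theta,a')$. A *corruption* is a Markov kernel $T:\mathcal O\rightsquigarrow\tilde{\mathcal O}$, viewed as a column stochastic matrix. It is *reconstructible* if this matrix has a left inverse.

Inequalities between vectors are coordinatewise. We write $\log x=\max(1,\log_2x)$, and $\log^{(r)}$ for its $r$-fold iterate. Constants depend only on the quantities indicated, and never on the corruptions or their prices.

### 2.2 Buyers

A *market* is a finite set of known corruptions, called *sources*, with prices $c_T\ge1$. When the clean distribution is $P$, paying $c_T$ yields one independent draw from $TP$.

A *buyer* works in rounds. In each round it places an order, which says how many draws to take from each source, and then sees the results. Finally it outputs an action. Its choices may depend on earlier rounds and on internal randomness. It has *budget* $n$ if it never spends more than $n$. A *sequential* buyer may use any number of rounds. The rules of [1] use one.

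**Definition 1.** The *price of $r$ rounds*, $G_r(K,n)$, is the infimum of those $G\ge1$ for which the following holds for every market and learning problem on $K$ labels and every tolerance $t$. If a sequential buyer of budget $n$ has regret at most $t$ with probability at least $0.9$ for all $\theta$, then some $r$-round buyer of budget $Gn$ has regret at most $t$ with probability at least $0.8$ for all $\theta$.

### 2.3 The Divergence of a Market

Let $V$ denote total variation distance and let $H^2(\pi,\pi')=\sum_z(\sqrt{\pi_z}-\sqrt{\pi'_z})^2$. Recall that $V\le H$, and that $H^2$ is jointly convex and subadditive over products.

A *design* $\mu$ is a probability distribution on the sources. Define
$$D(P,Q)=\max_T\frac{H^2(TP,TQ)}{c_T},\qquad D_\mu(P,Q)=\mathbb E_{T\sim\mu}\frac{H^2(TP,TQ)}{c_T}.$$
Both are continuous, jointly convex and at most $2$. Their square roots satisfy the triangle inequality.

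**Lemma 1.** *For every sequential buyer of budget $n$, the laws of its output under $P$ and under $Q$ are within total variation $\sqrt{nD(P,Q)}$.*

Hence anyone who can estimate $P$ to accuracy about $1/n$ in $D$ can imitate every sequential buyer of budget $n$.

## 3 Upper Bounds for Buying in Rounds

An order placed according to $\mu$ gives accuracy in $D_\mu$. Our task is to choose designs for which this implies accuracy in $D$.

### 3.1 Local Designs

If every label probability is known up to a constant factor, one design suffices. This is a form of the Kiefer–Wolfowitz theorem [13].

**Lemma 2.** *For every $v\in(0,\infty)^K$ there is a design $\mu_v$ such that, whenever $0<b_1\le b_2$ and $b_1v\le P,P'\le b_2v$,*
$$D(P,P')\le \frac{Kb_2}{b_1}\,D_{\mu_v}(P,P').$$

### 3.2 Envelopes

Some probabilities are too small, or too well hidden, to be learned up to a constant factor. We therefore work with the *envelope* of $P$ at scale $s>0$,
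$$U(P,s)_i=\max\{Q_i:\ Q\text{ a distribution with }D(P,Q)\le s\}.$$
All its coordinates are positive, because $D$ is continuous.

**Lemma 3.** *Envelopes have the following properties.*

- (a) $P\le U(P,s)\le U(P,Ms)\le M\,U(P,s)$ *for* $M\ge1$.
- (b) *There is a distribution $Q$ with $D(P,Q)\le s$ and $U(P,s)\le KQ$.*
- (c) *If $P'\le MP$ then $U(P',s)\le M\,U(P,s)$.*
- (d) *If $D(P,P')\le s$ then $U(P',s)\le4\,U(P,s)$.*
- (e) *If $P'\le M\,U(P,s)$, for any $M>0$, then $U(P',s)\le4KM\,U(P,s)$.*

Knowing the envelope approximately is enough to choose a design.

**Lemma 4.** *If $b_1v\le U(P,s)\le b_2v$ with $b_1>0$, then for all $P'$*
$$D(P,P')\ge s\quad\Longrightarrow\quad D_{\mu_v}(P,P')\ge\frac{b_1s}{144K^2b_2}.$$

To turn a design into an estimate we use the theory of Le Cam and Birgé [14, 15].

**Lemma 5.** *For every design $\mu$, $\rho\in(0,1]$ and $\delta\in(0,1)$, one randomized order of expected cost at most $C_\delta K(\log K)/\rho$ yields a nonempty set $\mathcal C$ of distributions such that, with probability at least $1-\delta$,*
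$$P\in\mathcal C\qquad\text{and}\qquad D_\mu(P,P')<\rho\ \text{ for all }P'\in\mathcal C.$$

### 3.3 Two Uses for a Round

Fix a target accuracy $\varepsilon\in(0,1]$.

**Definition 2.** A *guess* is a pair $(I,v)$ with $\emptyset\ne I\subseteq\mathcal O$ and $v\in(0,\infty)^I$. Its *size* is $|I|$. For $M\ge1$, it is *$M$-correct* for $P$ if $P(I)\ge1/K$ and $v_i/M\le P_i\le Mv_i$ for all $i\in I$.

The first use of a round is to try all orders of magnitude for the labels outside $I$.

**Lemma 6 (Grid).** *For each $M\ge1$ there is $C_{K,M}\ge2$ such that the following holds. Take a guess $(I,v)$, a distribution $Z$, and numbers $F\ge2$ and $s\ge\varepsilon$. Put*
$$N=C_{K,M}(\log F)^{K-|I|}.$$
*There is a design $\mu$ such that, whenever the guess is $M$-correct for $P$ and $D(P,Z)\le F\varepsilon$,*
$$D(P,P')\ge s\quad\Longrightarrow\quad D_\mu(P,P')\ge s/N.$$

With $s=\varepsilon$ this finishes the estimation at a cost of order $N/\varepsilon$. With $s=N\varepsilon$ it costs only of order $1/\varepsilon$, and it reduces the uncertainty factor from $F$ to a power of $\log F$. This is the origin of the iterated logarithm.

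The second use of a round is to learn the order of magnitude of one more label. This also involves many scales, but their costs form a geometric series.

**Lemma 7 (One More Label).** *For each $M\ge1$ there are $M'\ge M$ and $c\in(0,1]$, depending only on $K$ and $M$, such that the following holds. For each guess $(I,v)$ with $|I|<K$ there is a design $\mu$, and a rule assigning to each distribution $Z$ a nonempty list of at most $K$ guesses of size $|I|+1$. If $(I,v)$ is $M$-correct for $P$, then at least one of these statements is true.*

- (i) *Every $P'$ with $D_\mu(P,P')<c\varepsilon$ has $D(P,P')\le\varepsilon$.*
- (ii) *For every $Z$ with $D_\mu(P,Z)<c\varepsilon$, the list assigned to $Z$ contains a guess that is $M'$-correct for $P$.*

### 3.4 Imitating a Sequential Buyer

Each round before the last can serve both purposes at once.

**Theorem 1 (Estimation in Few Rounds).** *For every market, $1\le r\le K$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, there is an $r$-round buyer of budget*
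$$C_{K,\delta}\,\varepsilon^{-1}\big(\log^{(r)}(1/\varepsilon)\big)^{K-r}$$
*that, for every $P$, outputs $\hat P$ with $D(P,\hat P)\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* The buyer maintains a distribution $Z_k$ and a list $\mathcal G_k$ of at most $K^{k+1}$ guesses of size $k+1$. Initially $Z_0$ is arbitrary and $\mathcal G_0=\{(\{i\},1):i\in\mathcal O\}$.

Let $M_0=K$, and obtain $M_k$ from $M_{k-1}$ by lemma 7. Let $F_0=2/\varepsilon$ and
$$F_k=C_{K,M_{k-1}}(\log F_{k-1})^{K-k},$$
with the constant of lemma 6. Then $\log F_k\le C_K\log\log F_{k-1}$, and so
$$F_r\le C_K\big(\log^{(r)}(1/\varepsilon)\big)^{K-r}.$$

In round $k<r$, form two designs for each guess in $\mathcal G_{k-1}$, both with $M=M_{k-1}$. One is that of lemma 7. The other is that of lemma 6 with $Z=Z_{k-1}$, $F=F_{k-1}$ and $s=F_k\varepsilon$. Apply lemma 5 to the uniform mixture of all these designs, with $\rho=c\varepsilon/(2K^k)$, to obtain $\mathcal C_k$. Choose $Z_k\in\mathcal C_k$. Let $\mathcal G_k$ be the union of the lists that lemma 7 assigns to $Z_k$.

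In round $r$, mix only the designs of lemma 6, now with $s=\varepsilon$, and take $\rho=\varepsilon/(K^rF_r)$. Output a point of $\mathcal C_1\cap\dots\cap\mathcal C_r$, or anything if this set is empty.

Run each application of lemma 5 with failure probability $\delta/(2r)$, and suppose that none fails. Then the intersection contains $P$. Call round $k$ *decisive* if $D(P,P')\le\varepsilon$ for all $P'\in\mathcal C_k$. It suffices to show that some round is decisive.

We claim that if $k<r$ and none of the first $k$ rounds is decisive, then $\mathcal G_k$ contains an $M_k$-correct guess and $D(P,Z_k)\le F_k\varepsilon$. For $k=0$, take the most probable label and use $D\le2$.

For the inductive step, consider the two designs belonging to the correct guess in $\mathcal G_{k-1}$. Each has weight at least $1/(2K^k)$ in the mixture. Hence each satisfies $D_\mu(P,P')<c\varepsilon$ for all $P'\in\mathcal C_k$. Lemma 6 gives $D(P,Z_k)\le F_k\varepsilon$. Alternative (i) of lemma 7 would make the round decisive, so (ii) holds. This proves the claim.

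If no earlier round is decisive, the claim for $k=r-1$ and lemma 6 show that round $r$ is.

The expected total cost is at most $C_{K,\delta}F_r/\varepsilon$. Let the buyer give up rather than spend more than $2/\delta$ times this bound. By Markov's inequality, this adds at most $\delta/2$ to the failure probability. ∎

**Theorem 2 (Imitation).** *For every market, every sequential buyer of budget $n\ge1$, every $r\le K$ and $\delta\in(0,1)$, there is an $r$-round buyer of budget $C_{K,\delta}\,n(\log^{(r)}n)^{K-r}$ whose output is within total variation $\delta$ of the sequential buyer's output, for every $P$.*

*Proof.* Apply theorem 1 with accuracy $\delta^2/(4n)$ and failure probability $\delta/2$. Run the sequential buyer on artificial data generated from $\hat P$, and use lemma 1. ∎

The orders do not depend on the loss or on which buyer is being imitated.

## 4 Lower Bounds for Buying in Rounds

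We now build markets in which each round reveals only the information needed to place the next order. All prices are $1$ and all sources have binary output. For Bernoulli distributions with means $\pi,\pi'\le1/2$ we use
$$\frac{(\pi-\pi')^2}{4\max(\pi,\pi')}\le H^2\le\frac{2(\pi-\pi')^2}{\max(\pi,\pi')}.\tag{1}$$

### 4.1 Round Elimination

Let $\theta=(\xi_1,\dots,\xi_r,\sigma)$ be uniform on a finite product set. We call the $\xi_k$ *keys* and $\sigma\in\{0,1\}$ the *hidden bit*. The next lemma is in the spirit of round elimination in communication complexity [16].

**Lemma 8.** *Suppose that for every $k\le r$, every source $T$ and all $\xi_1,\dots,\xi_{k-1}$,*
$$\mathbb E_{\xi_k}\max_{\theta,\theta'}H^2(TP_\theta,TP_{\theta'})\le\kappa,\tag{2}$$
*where the maximum is over pairs that both begin with $\xi_1,\dots,\xi_k$. Then an $r$-round buyer of budget $m$ guesses $\sigma$ with probability at most $\frac12+r\sqrt{m\kappa}$. This remains true if the keys are revealed after the last round.*

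*Proof.* Fix the buyer's internal randomness. Let $\theta^{(k)}$ be $\theta$ with all entries after the $k$th replaced by fixed default values. Consider an ideal process in which the data of round $k$ are generated from $P_{\theta^{(k)}}$. In this process $\sigma$ is independent of the data and the keys, so it is guessed with probability $1/2$.

Couple the real and ideal processes. If they agree before round $k$, they place the same order $T_1,\dots,T_{m'}$, with $m'\le m$. Their new data can then be coupled to disagree with probability at most
$$\Big(\sum_jH^2(T_jP_\theta,T_jP_{\theta^{(k)}})\Big)^{1/2}.$$
In the ideal process, $\xi_k$ is uniform given the earlier keys and this order. By (2) and Jensen's inequality, the first disagreement occurs in round $k$ with probability at most $\sqrt{m\kappa}$. Sum over $k$. ∎

### 4.2 A Market That Needs Every Round

**Theorem 3.** *Let $1\le r<K$ and let $n$ be sufficiently large in terms of $K$. There are a market with unit prices and a finite family $(P_\theta)$ on $K$ labels with the following properties.*

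- *A sequential buyer of budget $n$ identifies every $\theta$ with probability at least $0.95$.*
- *For uniform $\theta$, every $r$-round buyer of budget $c_K\,n(\log^{(r)}n)^{K-r}$ identifies $\theta$ with probability at most $0.55$.*

Each source will be tuned to one value of the keys. Each of the first $r-1$ keys uses one label. If the source is mistuned in one direction, that label floods the output and hides the later labels. If it is mistuned in the other direction, the later labels are too rare to register. The last key sets the orders of magnitude of the remaining $K-r$ rare labels.

*Proof.* **Parameters.** The labels are $0,1,\dots,K-1$. Put $d=K-r$, $\lambda=4K$ and $\beta=14\log_2\lambda$. Let $n_0=n/C$, where $C=C_K$ is chosen below. Define
$$R=R_r=\Big\lfloor\frac{\log^{(r)}n_0}{2\beta}\Big\rfloor,\qquad R_k=10R_{k+1}\lambda^{12R_{k+1}}\quad(k<r).$$
For large $n$ we have $R\ge1$ and $R\ge c_K\log^{(r)}n$. Also $\sum_{j\ge k}R_j\le2R_k$.

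Since $R_k\le2^{\beta R_{k+1}}$, we have $2\beta R_k\le2^{2\beta R_{k+1}}$. Downward induction gives $2\beta R_k\le\log^{(k)}n_0$. In particular $\lambda^{28R_1}\le n_0$.

**Distributions.** For $k<r$, the key $\xi_k$ ranges over the $\lambda^{12R_{k+1}}$ positive multiples of $10R_{k+1}$ that are at most $R_k$. The last key is a vector
$$\xi_r=(x_r,\dots,x_{K-1})\in\{1,\dots,R\}^d.$$
For $\xi=(\xi_1,\dots,\xi_r)$ put $q_i(\xi)=\lambda^{-e_i(\xi)}$, where
$$e_i(\xi)=\begin{cases}4\xi_i+\sum_{k<i}\xi_k,&1\le i<r,\\ x_i+\sum_{k<r}\xi_k,&r\le i\le K-1.\end{cases}$$
The exponents are integers in $[1,8R_1]$, and they determine $\xi$. Define
$$w_\xi=\lambda^{2(R-x_{K-1})+\bar x},\qquad \bar x=\frac1{d+1}\sum_{i=r}^{K-1}x_i,$$
so that $1\le w_\xi\le\lambda^{3R}$. For $\theta=(\xi,\sigma)$ let
$$P_\theta(i)=q_i(\xi)\quad(1\le i<K-1),\qquad P_\theta(K-1)=q_{K-1}(\xi)\big(1+\sigma w_\xi^{-1/2}\big).$$
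These masses total at most $1/2$. Label $0$ receives the rest.

**Sources.** There is one source $T_\zeta$ for each value $\zeta$ of the keys. On label $0$ it outputs $1$ with probability $w_\zeta/n_0$. On label $i\ge1$ it does so with probability $(w_\zeta/n_0)(1+1/q_i(\zeta))$. These probabilities are at most $2\lambda^{11R_1}/n_0\le1/2$. Under $P_\theta$, the output has mean
$$\pi=\frac{w_\zeta}{n_0}\Big(1+\sum_{i=1}^{K-1}\tau_i+\sigma w_\xi^{-1/2}\tau_{K-1}\Big),\qquad\tau_i=\frac{q_i(\xi)}{q_i(\zeta)}.\tag{3}$$

**The sequential buyer.** We show that $D(P_\theta,P_{\theta'})\ge1/(8Kn_0)$ whenever $\theta\ne\theta'$.

Suppose the keys agree, and use $T_\xi$. The two means differ by $\sqrt{w_\xi}/n_0$ and are at most $(K+1)w_\xi/n_0$. The claim follows from (1).

Suppose the keys differ. After exchanging $\theta$ and $\theta'$ if necessary, $q_i(\xi')\ge\lambda q_i(\xi)$ for some $i$. For $T_\xi$ we then have $\pi'\ge4Kw_\xi/n_0\ge2\pi$. Hence $H^2\ge\pi'/16\ge K/(4n_0)$.

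Now apply theorem 1 with $K$ rounds, $\varepsilon=1/(40Kn_0)$ and $\delta=0.05$, and choose the $P_\theta$ nearest to $\hat P$. This identifies $\theta$ with a budget $Cn_0$, where $C$ depends only on $K$. That fixes $C$.

**The $r$-round buyer.** We verify (2). Fix $k\le r$, a source $T_\zeta$, and $\theta,\theta'$ sharing their first $k$ keys. There are three cases.

*Case 1: $\xi_j\ne\zeta_j$ for some $j\le\min(k,r-1)$.* Take the first such $j$ and put $g=\zeta_j-\xi_j$, so that $|g|\ge10R_{j+1}$. The later keys contribute at most $8R_{j+1}$ to any difference of exponents. Under both $\theta$ and $\theta'$, therefore,
$$\tau_j=\lambda^{4g},\qquad\tau_i\le\lambda^{g+8R_{j+1}}\quad(i>j).$$
Only terms with $i>j$ differ between the two instances of (3). Thus
$$|\pi-\pi'|\le\frac{w_\zeta}{n_0}\,2K\lambda^{g+8R_{j+1}},\qquad\pi\ge\frac{w_\zeta}{n_0}\max(1,\lambda^{4g}).$$
By (1),
$$H^2\le\frac{8K^2w_\zeta}{n_0}\lambda^{16R_{j+1}-2|g|}\le\frac{8K^2\lambda^{-R}}{n_0}.$$

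*Case 2: $k<r$ and the first $k$ keys agree with $\zeta$.* Every $\tau_i$ is at most $\lambda^{8R_{k+1}}$, so
$$H^2\le2\max(\pi,\pi')\le\frac{4K\lambda^{11R_{k+1}}}{n_0}.$$
This case has probability at most $\lambda^{-12R_{k+1}}$ over $\xi_k$. It contributes at most $4K\lambda^{-R}/n_0$ to (2).

*Case 3: $k=r$ and the first $r-1$ keys agree with $\zeta$.* Only the hidden bit can differ. Put $z=\zeta_r-\xi_r\in\mathbb Z^d$, so that $\tau_i=\lambda^{z_i}$ for $i\ge r$. Let $\bar z$ and $z^*$ be the mean and the maximum of the $d+1$ numbers $0,z_r,\dots,z_{K-1}$. The weights were chosen so that $w_\zeta\tau_{K-1}^2/w_\xi=\lambda^{\bar z}$. Hence
$$H^2\le\frac2{n_0}\cdot\frac{w_\zeta\tau_{K-1}^2/w_\xi}{1+\sum_{i\ge r}\tau_i}\le\frac2{n_0}\lambda^{\bar z-z^*}\le\frac2{n_0}\lambda^{-\|z\|_\infty/(d+1)}.$$
The sum of the last expression over $\mathbb Z^d$ is at most $C_K/n_0$. Its average over $\xi_r$ is therefore at most $C_K/(n_0R^d)$.

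Since $\lambda^{-R}\le C_KR^{-d}$, condition (2) holds with $\kappa=C_K/(n_0R^d)$. Lemma 8 with $m\le1/(400r^2\kappa)$ completes the proof. ∎

## 5 Comparing the Upper and Lower Bounds

**Theorem 4 (The Price of Few Rounds).** *For fixed $K\ge2$ and $1\le r\le K$, as $n\to\infty$,*
$$G_r(K,n)=\Theta_K\big((\log^{(r)}n)^{K-r}\big).$$

*Proof.* The upper bound is theorem 2 with $\delta=0.1$. For $r<K$, the lower bound is theorem 3 with the zero-one loss for identifying $\theta$. For $r=K$ it holds because $G_r\ge1$. ∎

With four labels, for example, the prices of one, two, three and four rounds have orders
$$(\log n)^3,\qquad(\log\log n)^2,\qquad\log\log\log n,\qquad1.$$

The lower bound survives two restrictions that are natural in [1].

**Reconstructible sources.** Let each source reveal the clean label, as a separate output, with probability $\eta>0$. It is then reconstructible. For a buyer of budget $m$, this changes success probabilities by at most $m\eta$, which can be made arbitrarily small.

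**Proper losses.** Take any real valued strictly proper loss. For $P\ne Q$, the sum of the regrets under $P$ and $Q$ is minimized by predicting $(P+Q)/2$, and the minimum is positive. Since the family is finite, a sufficiently small regret identifies $\theta$. Conversely, identifying $\theta$ gives zero regret.

Note also that any two hypotheses in theorem 3 can be separated by a single source at cost $O_K(n)$. The extra cost arises because different pairs need different sources. An argument based on one pair chosen before the order, such as the one behind Theorem 6 of [1], cannot detect it.

## 6 What if There Are Many Labels?

The constants in theorem 4 grow with $K$. Once $K$ is logarithmic in the budget, a different law holds.

**Theorem 5.** *Fix $r\ge1$. For all $K\ge2$ and $n\ge1$,*
$$G_r(K,n)\le C_rK^3(\log K)\,n^{1/(2^r-1)}.$$
*If $n$ is sufficiently large and $K\ge24r\log n$, then*
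$$G_r(K,n)\ge c_r\,n^{1/(2^r-1)}.$$

The lower bound uses sources of unit price that report only whether the label lies in a given set. Both remarks of section 5 apply to it. For $r=1$ and $K=\lceil24\log n\rceil$, ordering in advance raises the cost from $n$ to order $n^2$, a factor exponential in $K$.

## 7 Conclusion

We have determined how much rounds can improve on the best advance purchase of corrupted data. The answer is sharp up to constants when the number of labels is fixed, and sharp in the exponent when $24r\log n\le K\le n^{o(1)}$. These are worst case statements, and the hard markets depend on the budget. We have not determined the sharp dependence on $K$ between the two regimes. It also remains to find upper bounds that do not depend on the number of instances when only the labels are corrupted.

## 8 Appendix

### 8.1 An Example with Noisy Binary Labels

Let $y\in\{0,1\}$, and let $p=P(y=1)$ be any number in $[0,1]$. Predictions $a\in[0,1]$ are scored by the bounded proper loss
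$$\ell(y,a)=\tfrac12a^{3/2}-\tfrac32y\sqrt a.$$
Writing $\asymp$ for equality up to absolute constant factors, the regret is
$$(\sqrt p-\sqrt a)^2\big(\sqrt p+\tfrac12\sqrt a\big)\asymp\frac{(p-a)^2}{\sqrt{\max(p,a)}}.\tag{4}$$

For $q=2^{-j}$ with $0\le j\le\lceil\log n\rceil$, the source $T_q$ has unit price and reports $\tilde y=1$ with probability $\sqrt q\,(q+y)/4$. Each source is reconstructible label noise. By (1),
$$H^2(T_qp,T_qp')\asymp\frac{\sqrt q\,(p-p')^2}{q+\max(p,p')}.\tag{5}$$
The table shows the regret that can be guaranteed with probability $0.9$, for all $p$, on a budget of $n$.

| Purchase | Regret |
|---|---|
| Either rule of [1], followed by any learner | $\Omega(n^{-3/4})$ |
| Best single round | $\Theta((\log n)/n)$ |
| Two rounds | $O(1/n)$ |

*Upper bounds.* If $\max(p,a)\ge1/n$, choose $q$ within a factor $2$ of this maximum. Then (4) and (5) bound the regret by $CD(p,a)$. Otherwise the regret is $O(n^{-3/2})$. Now apply theorem 1 with $K=2$.

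*One round.* Let the key be $i\in\{1,\dots,\lfloor\frac12\log n\rfloor\}$. The hidden bit chooses between $p=2^{-i}$ and $p'=p+\eta$, where $\eta^2=c\sqrt p\,(\log n)/n$. For large $n$ we have $\eta\le p$. By (5), source $j$ has
$$H^2\le Cc\,2^{-|i-j|/2}(\log n)/n,$$
whose average over $i$ is at most $C'c/n$. For small $c$, lemma 8 shows that the bit is guessed with probability at most $0.55$. By (4), every $a$ has regret at least
$$\tfrac14\sqrt p\,(\sqrt{p'}-\sqrt p)^2\ge\frac{c\log n}{32n}$$
under one of $p$ and $p'$. A smaller regret would therefore reveal the bit.

*The rules of [1].* One rule maximizes the coefficient of ergodicity, which is $\sqrt q/4$. The other minimizes the supremum norm of the corrected loss. That loss replaces $y$ by $4\tilde y/\sqrt q-q$, and has norm $6/\sqrt q-\frac32q-\frac12$. Both rules buy only $T_1$.

With this source, the samples for $p=0$ and $p'=0.1/\sqrt n$ are within total variation $0.1$. By (4), every action has regret at least $p'^{3/2}/16$ under one of the two.

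### 8.2 Proof of Lemma 1

Fix the internal randomness, write $D=D(P,Q)$, and regard the data as bought one at a time. The affinity of two distributions is $\sum_z\sqrt{\pi_z\pi'_z}=1-H^2/2$. We show by induction on $\lfloor b\rfloor$ that the transcripts of a buyer of budget $b$ have affinity at least $1-bD/2$.

This is clear if the buyer stops at once, or if $bD\ge2$. Otherwise let $T$ be its first purchase. Conditioning on the result, the affinity is at least
$$(1-c_TD/2)\big(1-(b-c_T)D/2\big)\ge1-bD/2.$$
Thus $H^2\le nD$ for the transcripts. Use $V\le H$ and average over the internal randomness. ∎

### 8.3 Proof of Lemma 2

Discard outputs that are impossible under every label. Define positive semidefinite matrices $J_T$ by
$$u^\top J_Tu=\frac1{c_T}\sum_z\frac{(Tu)_z^2}{(Tv)_z}.$$
Put $u=P-P'$. The identity $(\sqrt x-\sqrt y)^2=(x-y)^2/(\sqrt x+\sqrt y)^2$ gives
$$\frac{u^\top J_Tu}{4b_2}\le\frac{H^2(TP,TP')}{c_T}\le\frac{u^\top J_Tu}{4b_1}.\tag{6}$$

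Restrict the matrices to the sum of their ranges, which has dimension at most $K$. Let $\mu_v$ maximize $\det J_\mu$, where $J_\mu=\mathbb E_{T\sim\mu}J_T$. Differentiating $\ln\det J_\mu$ in the direction of the point mass at $T$ gives $\operatorname{tr}(J_{\mu_v}^{-1}J_T)\le K$. Hence $J_T\preceq KJ_{\mu_v}$ for every $T$. Combine this with (6). ∎

### 8.4 Proof of Lemma 3

(a) Only the last inequality needs proof. If $D(P,Q)\le Ms$, then by convexity $Q/M+(1-1/M)P$ is within $s$ of $P$. Hence $Q/M\le U(P,s)$.

(b) For each coordinate take a distribution attaining the maximum, and average these $K$ distributions.

(c) Necessarily $M\ge1$, so we can write $P=P'/M+(1-1/M)P''$ for a distribution $P''$. If $D(P',Q)\le s$, joint convexity shows that $Q/M+(1-1/M)P''$ is within $s$ of $P$. Hence $Q/M\le U(P,s)$.

(d) The triangle inequality gives $U(P',s)\le U(P,4s)$. Apply (a).

(e) Take $Q$ from (b), so that $P'\le KMQ$. By (c) and (d),
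$$U(P',s)\le KM\,U(Q,s)\le4KM\,U(P,s).\qquad∎$$

### 8.5 Proof of Lemma 4

Moving $P'$ towards $P$ along their segment does not increase $D_{\mu_v}(P,P')$. We may therefore assume that $D(P,P')=s$.

Take $Q$ from lemma 3(b), and for any distribution $X$ write $X^\circ=\frac{35}{36}X+\frac1{36}Q$. Convexity gives $D(P,P^\circ)\le s/36$ and $D(P',P'^\circ)\le4s/36$. By the triangle inequality, $D(P^\circ,P'^\circ)\ge s/4$.

Both $P^\circ$ and $P'^\circ$ lie between $U(P,s)/(36K)$ and $U(P,s)$. By lemma 2 and joint convexity,
$$\frac s4\le\frac{36K^2b_2}{b_1}D_{\mu_v}(P^\circ,P'^\circ)\le\frac{36K^2b_2}{b_1}D_{\mu_v}(P,P').\qquad∎$$

### 8.6 Proof of Lemma 5

We use the following theorem of Le Cam and Birgé [14, 15].

> Suppose that, for all $t>0$, every Hellinger ball of radius $t$ in a model can be covered by $e^\Lambda$ balls of radius $t/2$, where $\Lambda\ge1$. Then there is an estimator with values in the model that, from $m$ independent draws from any member, has squared Hellinger error at most $C_\delta\Lambda/m$ with probability at least $1-\delta$.

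Define a kernel $W$ as follows. Draw $T\sim\mu$ and record it. With probability $1/c_T$, buy and record one datum from $T$. Otherwise record a blank. One use of $W$ has expected cost $1$, any number of uses can be ordered together, and
$$H^2(WP,WP')=D_\mu(P,P').$$

We check the covering condition for the model $\{WP\}$, writing $h=\sqrt{D_\mu}$. Consider the $h$-ball of radius $t$ about $P$. Apply lemma 3(b) to the market whose only source is $W$, at price $1$. This gives an envelope $v=U(P,t^2)$ and a point $Q\ge v/K$ of the ball.

The map $X\mapsto\frac{63}{64}X+\frac1{64}Q$ moves each point of the ball by at most $t/4$, and does not increase $h$. Its images lie between $v/(64K)$ and $v$. By (6), there is a Euclidean seminorm such that for any two images
$$\tfrac12\|X-X'\|\le h(X,X')\le4\sqrt K\,\|X-X'\|.$$
In this seminorm, all images lie within $2t$ of the image of $P$. By volume comparison, a maximal $t/(16\sqrt K)$-separated set of images has at most $(1+64\sqrt K)^K$ points. The $h$-balls of radius $t/2$ about these points cover the original ball. Thus $\Lambda=O(K\log K)$.

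So $C_\delta K(\log K)/\rho$ uses of $W$ give $\hat P$ with $D_\mu(P,\hat P)\le\rho/5$, with probability at least $1-\delta$. Take $\mathcal C=\{P':D_\mu(P',\hat P)\le\rho/5\}$ and use the triangle inequality. ∎

### 8.7 Proof of Lemma 6

Apply lemma 3(b) to $Z$ at scale $F\varepsilon$ to obtain $Q$. Any $P$ as in the statement has $P\le KQ$ and $D(P,Q)\le4F\varepsilon$. Put $\eta=1/(4F)$ and $P^\circ=(1-\eta)P+\eta Q$. Then $D(P,P^\circ)\le\varepsilon\le s$.

For $i\in I$, the coordinate $P_i^\circ$ is within a factor $M$ of the known number $(1-\eta)v_i+\eta Q_i$. For $i\notin I$ it lies in $[\eta Q_i,KQ_i]$. Divide each of these ranges into intervals whose endpoints have ratio at most $2$. This produces
$$N_0\le C'_{K,M}(\log F)^{K-|I|}$$
boxes. From every box that contains a distribution choose one, $O$. Let $\mu$ be the uniform mixture of the designs $\mu_{U(O,s)}$. If no box contains a distribution, the statement is vacuous.

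For the box containing $P^\circ$, lemma 3(c) and (d) give
$$\tfrac18U(O,s)\le U(P,s)\le8\,U(O,s).$$
By lemma 4, $D(P,P')\ge s$ implies $D_\mu(P,P')\ge s/(9216K^2N_0)$. ∎

### 8.8 Proof of Lemma 7

Let $O$ be $v/\|v\|_1$, extended by zero outside $I$. If the guess is $M$-correct, then $1/(KM)\le\|v\|_1\le M$. Hence
$$O\le KM^2P,\qquad P_i\le M^2O_i\quad(i\in I).\tag{7}$$

Put $s_j=2^j\varepsilon$ for $0\le j\le J$, where $J$ is the least index with $s_J\ge2$. For a distribution $X$ define
$$u^j=U(O,s_j),\qquad\Phi_j(X)=\max_iX_i/u_i^j.$$
Every coordinate of $u^J$ is $1$, so $\Phi_J\le1$. Lemma 3(a) gives $\Phi_{j+1}\le\Phi_j\le2\Phi_{j+1}$. Set $B=4KM^2$.

**The design and the rule.** Let $\mu$ be a mixture that gives $\mu_{u^j}$ weight at least $2^{-j-1}$. Given $Z$, let $j_1$ be the largest $j$ with $\Phi_j(Z)>B$, or $0$ if there is none. For each $i\notin I$, list the guess obtained by adding label $i$ with value $u_i^{j_1}$.

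**Scales at which the design works.** Suppose that $\Phi_j(P)\le8KB$. By (7) and lemma 3(c) and (e),
$$\frac{u^j}{KM^2}\le U(P,s_j)\le32K^2B\,u^j.$$
Apply lemma 4 and note that $2^{-j-1}s_j=\varepsilon/2$. We obtain a constant $c=c(K,M)\in(0,1]$ such that, for every $j$ and $P'$,
$$\Phi_j(P)\le8KB\ \text{ and }\ D_\mu(P,P')<c\varepsilon\quad\Longrightarrow\quad D(P,P')<s_j.\tag{8}$$
If $\Phi_0(P)\le4KB$, this proves (i).

**The remaining case.** Let $j_0$ be the largest $j$ with $\Phi_j(P)>4KB$. Then $j_0<J$, and $\Phi_j(P)\le8KB$ for all $j\ge j_0$.

Suppose that $D_\mu(P,Z)<c\varepsilon$ and $j\ge j_0$. By (8), $Z\le U(P,s_j)$ and $P\le U(Z,s_j)$. Lemma 3(e) then gives
$$\Phi_j(Z)\le4K\Phi_j(P),\qquad\Phi_j(P)\le4K\Phi_j(Z).$$
The second inequality shows that $\Phi_{j_0}(Z)>B$, so $j_1\ge j_0$. The first then yields
$$M^2<\Phi_{j_1}(P)\le8KB.$$
By (7), $P_i/u_i^{j_1}\le M^2$ for $i\in I$. The maximum defining $\Phi_{j_1}(P)$ is therefore attained at some $i\notin I$. The listed guess for this $i$ is $M'$-correct with $M'=8KB$. This proves (ii). ∎

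### 8.9 Proof of Theorem 5

**Upper bound.** Given $\varepsilon\in(0,1]$, put
$$\beta=2(\varepsilon/2)^{2^r/(2^r-1)},\qquad\Delta_k=\beta(2/\beta)^{2^{-k}}.$$
The sequence decreases from $\Delta_0=2$ to $\Delta_r=\varepsilon$, and $\Delta_k^2=\beta\Delta_{k-1}$.

Suppose the buyer holds $Z_{k-1}$ with $D(P,Z_{k-1})\le\Delta_{k-1}$. For $k=1$, any $Z_0$ will do. Let $v=U(Z_{k-1},\Delta_{k-1})$. By lemma 3(a) and (d),
$$\frac{\Delta_k}{4\Delta_{k-1}}\,v\le U(P,\Delta_k)\le4v.$$
By lemma 4, $D(P,P')\ge\Delta_k$ implies $D_{\mu_v}(P,P')\ge\beta/(2304K^2)$. One application of lemma 5, with this value of $\rho$, therefore supplies $Z_k$.

Use a union bound over the rounds and Markov's inequality for the cost, as in theorem 1. We obtain accuracy $\varepsilon$ with probability $1-\delta$ on a budget of $C_{r,\delta}K^3(\log K)/\beta$. Take $\varepsilon=1/(400n)$ and $\delta=0.05$, and imitate the sequential buyer as in theorem 2.

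**Lower bound.** Put
$$N=(n/20)^{2^r/(2^r-1)},\qquad b=\lceil8\ln N\rceil,\qquad\omega_k=\tfrac14N^{2^{1-k}-1}\quad(1\le k\le r+1).$$
Then $\omega_1=1/4$, $\omega_{r+1}=5/n$ and $\omega_{k+1}^2/\omega_k=1/(4N)$. For large $n$, also $\omega_{k+1}\le\omega_k/2$.

By Hoeffding's inequality, a Hamming ball of radius $b/4$ occupies at most a fraction $e^{-b/8}$ of $\{0,1\}^b$. Greedy selection thus gives a code with at least $N$ words at pairwise distance at least $b/4$. Each key $\xi_k$ ranges over this code.

For $k\le r$, the labels of *level* $k$ are the triples $(k,i,u)$ with $1\le i\le b$ and $u\in\{0,1\}$. There is one label $*$ of level $r+1$, and one further label $0$. This uses $2rb+2\le24r\log n$ labels for large $n$. Any others are left unused.

The distribution $P_\theta$ gives mass $\omega_k/b$ to each label $(k,i,\xi_{k,i})$, mass $\sigma\omega_{r+1}$ to $*$, and the rest to $0$. Label $0$ has mass at least $1/2$.

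A source is specified by a level $j\le r+1$, a label $y$ of that level, and codewords $\zeta_1,\dots,\zeta_{j-1}$. It reports whether the label lies in
$$\{y\}\cup\{(k,i,u):k<j,\ u\ne\zeta_{k,i}\}.$$

When the codewords are the true keys, the source has mean $P_\theta(y)$. A sequential buyer can therefore read the keys in order, spending $\lceil(b/\omega_k)\ln(100rb)\rceil$ on each bit of $\xi_k$. The total error probability is at most $0.01$. The total cost is $o(n)$, because $\omega_r=N^{2^{-r}}\cdot5/n$. A further $\lceil0.8n\rceil$ draws reveal $\sigma$, with error probability at most $e^{-4}$. Thus a budget of $n$ identifies $\theta$ with probability at least $0.95$.

It remains to check (2) for each $k\le r$. A source of level $j\le k$ contributes zero. For a source of level $j>k$, the two means differ by at most $2\omega_{k+1}$. If $\zeta_k\ne\xi_k$, both means are at least $\omega_k/4$, and (1) gives
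$$H^2\le32\,\omega_{k+1}^2/\omega_k=8/N.$$
The event $\zeta_k=\xi_k$ has probability at most $1/N$, and always $H^2\le2$. So (2) holds with $\kappa=10/N$.

By lemma 8, an $r$-round buyer of budget $N/(4000r^2)$ identifies a uniform $\theta$ with probability at most $0.55$. Dividing this budget by $n$ gives the result. ∎
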